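\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
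\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator*{\argmin}{argmin}

\title{Dyadic momentum: Dimension-free acceleration of\\ sketch-and-project for ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gazagnadou, Ibrahim and Gower proved that sketch-and-project with momentum reduces the squared residual of a positive definite system $\mA w=b$ at the rate $4/(hk)$, where $h$ measures the quality of the sketch. The same order is now known to hold without momentum. We give a new momentum scheme that, for every matrix and every distribution of sketches of size $\tau$, converges at the rate
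\[
\frac{11}{hk^2}+\frac{C_p\norm{\mA}_p}{\tau^{1/p}\,k^{\min\{2,1/p\}}}
\]
for all Schatten quasi-norms $\norm{\mA}_p$, $0<p\le1$, at once. Here $C_p$ depends only on $p$, except for a polylogarithmic factor at $p=1/2$. The rate is also never worse than $1/(hk)$. The bound contains neither the dimension nor the variance parameter of accelerated sketch-and-project, and the method needs no spectral information. It stores $O(\log k)$ momentum vectors and reads on average $O(\tau)$ extra columns of $\mA$ per iteration, sampled according to the residual. For coordinate descent and $1/2<p\le 1$, the rate is optimal among all algorithms that read a comparable number of columns, whatever their memory. We also show that coordinate descent stays at order $1/k$ if either the momentum or the adaptive sampling is removed. Finally, an optional pivoting step eliminates $h$ from the bound. For $p<1/2$, it trades memory for a rate faster than the inverse square of the number of columns read.
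\end{abstract}

\section{Introduction}

Given a feature matrix $\mX$, targets $y$ and a regularizer $\lambda>0$, ridge regression is the problem
\begin{equation}\label{eq:ridge}
\min_w\ \tfrac12\norm{\mX w-y}^2+\tfrac\lambda2\norm{w}^2 .
\end{equation}
Its primal, dual and kernel forms all lead to a linear system $\mA w=b$ with a symmetric positive definite matrix $\mA\in\R^{m\times m}$ and solution $w^*$. When $m$ is large, one would like to work with a few columns of $\mA$ at a time and to store only a few vectors.

The sketch-and-project method~\cite{GR15} allows this. Each iteration draws a matrix $\mS\in\R^{m\times\tau}$ from a distribution $\cD$ and enforces the $\tau$ equations $\mS^\top\mA w=\mS^\top b$. Let
\begin{equation}\label{eq:h}
\mH_\mS\eqdef\mS(\mS^\top\mA\mS)^\dagger\mS^\top,\qquad h\eqdef\lambda_{\min}(\E{\mH_\mS}),
\end{equation}
and assume throughout that $h>0$. The main theorem of Gazagnadou, Ibrahim and Gower~\cite[Theorem 6.2]{GIG21} concerns this method with an iteration dependent heavy ball term. With the best choice of its parameters, it gives
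\begin{equation}\label{eq:old}
\E{\norm{\mA w^k-b}^2}\le\frac{4}{h(k+1)}\norm{w^0-w^*}_\mA^2 .
\end{equation}
A recent theorem of Derezi\'nski and Dong~\cite[Theorem 3.1]{DD26b} implies~\eqref{eq:old} with the constant $3$ and no momentum at all. Thus~\eqref{eq:old} no longer demonstrates a benefit of momentum. Nesterov acceleration does give faster rates, but these depend on a parameter that is at least $m/\tau$ and that is needed to set the step sizes.

\begin{quote}
{\bf Goal:} Find a momentum scheme that improves the exponent of $k$ in~\eqref{eq:old} for every matrix and every sketch, with no dimension factor and nothing to tune.
\end{quote}

We reach this goal in Theorem~\ref{thm:main}, by using the full residual $\mA w^k-b$, which the solver of~\cite{GIG21} already maintains. Our momentum directions are sparse random copies of averaged past residuals, one for each dyadic time scale. Some change to the method of~\cite{GIG21} is unavoidable: by Proposition~\ref{prop:sep}, no choice of its momentum parameters achieves our rate.

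Section~\ref{sec:background} places the result among earlier work. Section~\ref{sec:sp} recalls the projection step, and Section~\ref{sec:sketch} introduces two ways of sketching a residual. Section~\ref{sec:mom} contains the method, the convergence theorem and the cost analysis. Section~\ref{sec:special} specializes the theorem and proves lower bounds. The paper is theoretical and assumes exact arithmetic.

\section{Background and contributions}\label{sec:background}

\paragraph{Momentum and the last iterate.}
After~\eqref{eq:old} appeared, the last iterate of the method without momentum was shown to converge at the rate $k^{-1/2}$~\cite{ASSK25}, then $k^{-3/4}$~\cite{DD26a}, and finally $k^{-1}$~\cite{DD26b}. Other work selects momentum coefficients by an exact search over recent iterates~\cite{Rie22,ZHSX23,SHX25}. In deterministic optimization, searching along accumulated gradients yields acceleration, an idea of Nemirovski developed in~\cite{NZ05}.

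\medskip\noindent\emph{Contributions.}
We replace the term $1/(hk)$ by $11/(hk^2)$ plus a term that depends on $\mA$ only through its eigenvalues. Our starting point is a classical observation about conjugate gradients~\cite{HS52} and residual smoothing~\cite{ZW94}: averaging $k$ orthogonal residuals gains a factor $k$ over Jensen's inequality. We show that approximate orthogonality between neighbouring dyadic blocks is enough, and that a small sample of columns enforces it (Lemma~\ref{lem:double}).

\paragraph{Acceleration.}
Accelerated sketch-and-project~\cite{GHRS18} depends on a variance parameter $\nu\ge m/\tau$, and~\cite{GIG21} found its parameters impractical to tune. For single column sketches, the results of Varre and Flammarion~\cite{VF22} give the rate $O(h^{-1}\min\{1/k,\nu/k^2\})$ for a weighted average of the iterates. They treat the last iterate under a further kurtosis assumption. Accelerated coordinate descent (CD)~\cite{LS13,AQRY16} reduces the objective gap at the rate $(\sum_i\sqrt{\mA_{ii}})^2/k^2$. For blocks, $\nu$ can be controlled through Hadamard preprocessing and regularized projections~\cite{DNRY25}.

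\medskip\noindent\emph{Contributions.}
Our bound has no $\nu$ and needs no preprocessing. On a matrix with unit diagonal, the rates above for single columns are at best of order $\min\{m/k,m^2/k^2\}$. Ours is $O(m/k^2)$ if the $i$-th eigenvalue is $O(m\,i^{-a})$ for some $a>2$, an improvement by the factor $\min\{k,m\}$.

\paragraph{Rates that depend on the whole spectrum.}
For stochastic gradient methods on models with power-law spectra, momentum tuned to the spectrum improves the exponent~\cite{FEGPP25}, and long memory can nearly double it~\cite{Yar25}. Yue et al.~\cite{YYFL23} state complexities in terms of $\Tr(\mA^{1/2})$ for Gaussian search directions, with a step size set from this trace. In our setting each such direction costs a full product with $\mA$. Nystr\"om methods~\cite{MM17,CETW22} adapt to the spectrum while reading few columns, but they store a factorization whose rank is the number of columns selected. The closest work in spirit is the recursive preconditioning of Derezi\'nski and Sidford~\cite{DS25}, which also balances sketch sizes against accelerated iteration counts over many scales. Their solver targets high accuracy and takes time at least $m^2$, and we do not claim to improve its running time in that regime.

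\medskip\noindent\emph{Contributions.}
We obtain Schatten rates for every positive definite matrix, with no assumption on its eigenvectors and no knowledge of its eigenvalues. They hold at every iteration, including $k\ll m$, and with $O(m\log k)$ memory when $\tau=1$. For $1/2<p\le1$ they match a lower bound valid for all algorithms that access $\mA$ by columns (Proposition~\ref{prop:lower}). For $p<1/2$ we obtain a trade-off between memory and rate (Corollary~\ref{cor:block}).

\paragraph{Adaptive sampling.}
Sampling sketches in proportion to their squared residuals was analysed, without acceleration, in~\cite{GMMN19}. The estimator in Definition~\ref{def:sparse} is the $\ell_2$-sampling estimator used by Clarkson, Hazan and Woodruff~\cite{CHW12}. Lemma~\ref{lem:pivot} combines a geometric mean argument from greedy kernel interpolation~\cite{WSH23} with the comparison between adaptive and volume sampling in~\cite{DV06}.

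\medskip\noindent\emph{Contributions.}
We apply this sampling to the momentum directions. The sampling error is then governed by the effective dimension of $\mA$, and no leverage scores need to be computed.

\subsection{Linear system formulation}

The primal form of~\eqref{eq:ridge} has $\mA=\mX^\top\mX+\lambda\mI$ and $b=\mX^\top y$. The dual form has $\mA=\mX\mX^\top+\lambda\mI$ and $b=y$, where $\mX\mX^\top$ may be replaced by a kernel matrix. We use only that $\mA$ is positive definite. The residual and the error of a point $w$ are
\[
r(w)\eqdef\mA w-b,\qquad \cE(w)\eqdef\norm{w-w^*}_\mA^2,
\]
where $\norm{x}_\mM^2=x^\top\mM x$. Norms and inner products without a subscript are Euclidean. For $0<p\le1$ and $\epsilon>0$, the Schatten quasi-norm and the effective dimension are
\[
\norm{\mA}_p\eqdef\Tr(\mA^p)^{1/p},\qquad \deff(\epsilon)\eqdef\Tr\left(\mA(\mA+\epsilon\mI)^{-1}\right).
\]
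We have $\Tr(\mA)\le\norm{\mA}_p$. Since $x/(1+x)\le\min\{1,x\}\le x^p$ for $x\ge0$, we also have
\begin{equation}\label{eq:deff}
\deff(\epsilon)\le\epsilon^{-p}\Tr(\mA^p).
\end{equation}

The theorem in~\cite{GIG21} allows projections in any norm $\norm{\cdot}_\mW$, although the solver there uses $\mW=\mA$. The general case reduces to this one. Put $\mG=\mA\mW^{-1}\mA$ and $w=\mW^{-1}\mA\tilde w$. Then $\mA w-b=\mG\tilde w-b$ and $\norm{w-w^*}_\mW=\norm{\tilde w-\mG^{-1}b}_\mG$, and the matrix $\mH_\mS$ of~\cite{GIG21} is $\mS(\mS^\top\mG\mS)^\dagger\mS^\top$. Our results therefore hold for every $\mW$, with $\mG$ in place of $\mA$ in both the bounds and the costs.

\section{The Sketch-and-Project method}\label{sec:sp}

For an affine subspace $\cM\subseteq\R^m$, let $\Pi(\cM)\eqdef\argmin_{w\in\cM}\cE(w)$. We call the differences of points of $\cM$ its \emph{directions}. A sketch-and-project step from $w$ with sketch $\mS$ returns $\Pi(w+\Range(\mS))$. The following standard facts show in particular that this point can be computed without knowing $w^*$.

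\begin{lemma}\label{lem:proj}
Let $\cM=w+\Range(\mU)$ and $u=\Pi(\cM)$. Then $u$ is the unique point of $\cM$ whose residual is orthogonal to all directions of $\cM$. Moreover,
\begin{gather}
u=w-\mH_\mU\, r(w),\qquad \cE(w)-\cE(u)=\norm{r(w)}_{\mH_\mU}^2,\label{eq:step}\\
\cE(x)=\cE(u)+\norm{x-u}_\mA^2\qquad\text{for all }x\in\cM.\label{eq:pyth}
\end{gather}
\end{lemma}
\begin{proof}
The function $\cE$ is strictly convex with gradient $2r$, which gives the first claim. Expanding $\cE$ around $u$ then gives~\eqref{eq:pyth}. Write $u=w-\mU\delta$. The orthogonality condition is $\mU^\top\mA\mU\delta=\mU^\top r(w)$, so $u=w-\mH_\mU r(w)$. Finally, take $x=w$ in~\eqref{eq:pyth} and use $\mH_\mU\mA\mH_\mU=\mH_\mU$.
\end{proof}

\section{Sketching methods for the residual}\label{sec:sketch}

The distribution $\cD$ is arbitrary, and may be a Gaussian, subsampling, Count or Hadamard sketch. We supplement it with coordinates drawn from the distribution
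\[
\pi(r)_i\eqdef r_i^2/\norm{r}^2,\qquad i=1,\dots,m,
\]
where $r\ne0$ is a residual. We write $e_1,\dots,e_m$ for the coordinate vectors.

\subsection{Sparse copies}

\begin{definition}\label{def:sparse}
A {\bf sparse copy} of $r\neq0$ with batch size $B$ is the random vector
\[
v=\frac1B\sum_{n=1}^B\frac{\norm{r}^2}{r_{i_n}}\,e_{i_n},
\]
where $i_1,\dots,i_B$ are drawn independently from $\pi(r)$. The sparse copy of $0$ is $0$.
\end{definition}

Computing $\mA v$ takes at most $B$ columns of $\mA$.

\begin{lemma}\label{lem:sparse}
A sparse copy always satisfies $\ip{r-v,r}=0$. For every positive semidefinite matrix $\mM$,
\[
\E{\norm{r-v}_\mM^2}\le\frac{\Tr(\mM)}{B}\norm{r}^2 .
\]
\end{lemma}
\begin{proof}
Assume $r\ne0$, and let $g=\norm{r}^2e_i/r_i$ with $i\sim\pi(r)$. Then $\ip{g,r}=\norm{r}^2$ always, $\E{g}=r$, and
\[
\E{\norm{g}_\mM^2}=\sum_{i:\,r_i\ne0}\frac{r_i^2}{\norm{r}^2}\,\frac{\norm{r}^4}{r_i^2}\,\mM_{ii}\le\Tr(\mM)\norm{r}^2 .
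\]
Both claims follow because $v$ is the mean of $B$ independent copies of $g$.
\end{proof}

\subsection{Pivoting}

Our second tool is optional. It is used only to obtain bounds that do not involve $h$.

\begin{definition}\label{def:pivot}
The {\bf pivoting sequence} of length $s\ge0$ from an affine subspace $\cM$ starts at $u_0=\Pi(\cM)$. For $n=1,\dots,s$ it draws $i_n\sim\pi(r(u_{n-1}))$ and sets
\[
u_n=\Pi\left(\cM+\Span\{e_{i_1},\dots,e_{i_n}\}\right).
\]
If a residual vanishes, the sequence stays at $w^*$ from then on.
\end{definition}

Let $\sigma_s(\mA)$ be the sum of the $s\times s$ principal minors of $\mA$. It equals the $s$-th elementary symmetric polynomial of the eigenvalues.

\begin{lemma}\label{lem:pivot}
For fixed $\cM$ and $s\ge1$, there is a random variable $Z\ge0$ with $\E{Z}\le s!\,\sigma_s(\mA)$ such that
\[
\min_{0\le n\le s}\norm{r(u_n)}^2\le\frac{Z^{1/s}}{s}\left(\cE(u_0)-\cE(u_s)\right).
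\]
\end{lemma}
\begin{proof}
If one of $r(u_0),\dots,r(u_{s-1})$ vanishes, set $Z=0$. Otherwise, let $\pi_n>0$ be the probability with which $i_n$ was drawn, and let $\cU_n$ be the space of directions of $\cM+\Span\{e_{i_1},\dots,e_{i_n}\}$. Let $g_n$ be the component of $e_{i_n}$ that is $\mA$-orthogonal to $\cU_{n-1}$, and put $\delta_n=\norm{g_n}_\mA^2$.

Since $r(u_{n-1})\perp\cU_{n-1}$, we have $\ip{r(u_{n-1}),g_n}=r(u_{n-1})_{i_n}\ne0$. Hence $\delta_n>0$, and the indices $i_n$ are distinct. The point $u_{n-1}-r(u_{n-1})_{i_n}\,g_n/\delta_n$ has a residual orthogonal to $\cU_{n-1}$ and to $g_n$, so it equals $u_n$ by Lemma~\ref{lem:proj}. By~\eqref{eq:pyth},
\[
\cE(u_{n-1})-\cE(u_n)=\frac{r(u_{n-1})_{i_n}^2}{\delta_n}=\frac{\pi_n}{\delta_n}\norm{r(u_{n-1})}^2 .
\]
Set $Z=\prod_{n=1}^s\delta_n/\pi_n$. The inequality of arithmetic and geometric means gives
\[
\min_n\norm{r(u_n)}^2\le\Big(Z\prod_{n=1}^s\big(\cE(u_{n-1})-\cE(u_n)\big)\Big)^{1/s}\le\frac{Z^{1/s}}{s}\left(\cE(u_0)-\cE(u_s)\right).
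\]
Next, $\delta_n$ is at most the squared $\mA$-distance from $e_{i_n}$ to $\Span\{e_{i_1},\dots,e_{i_{n-1}}\}$. By Gram--Schmidt, $\prod_n\delta_n$ is therefore at most the principal minor of $\mA$ on $\{i_1,\dots,i_s\}$. A sequence $(i_1,\dots,i_s)$ occurs with probability $\prod_n\pi_n$, so it contributes at most this minor to $\E{Z}$. Each set of $s$ indices arises from at most $s!$ sequences.
\end{proof}

\section{Momentum}\label{sec:mom}

The heavy ball method moves along the difference of the last two iterates, with a prescribed coefficient. We keep two directions for each time scale and append them to the sketch, so that the projection chooses their coefficients.

\subsection{Block averaging viewpoint}

A \emph{block of level} $\ell\ge0$ is a set of iterations
\[
I_{\ell,j}\eqdef\{(j-1)2^\ell+1,\dots,j2^\ell\},\qquad j\ge1 .
\]
Let $\cP_k$ be the partition of $\{1,\dots,k\}$ into consecutive blocks of strictly decreasing lengths, given by the binary expansion of $k$, and let $\cP_0=\emptyset$. For example, $\cP_7=\{\{1,2,3,4\},\{5,6\},\{7\}\}$. We use two properties of these partitions.
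\begin{itemize}
\item[(P1)] If $k=j2^\ell$ with $j$ odd, then $\cP_k$ arises from $\cP_{k-1}$ by merging its last $\ell$ blocks and $\{k\}$ into the single new block $I_{\ell,j}$.
\item[(P2)] If $J$ and $K$ are the left and right halves of a block, then $J\in\cP_{t-1}$ for every $t\in K$.
\end{itemize}
The first is binary addition. For the second, write $J=\{a+1,\dots,a+2^\ell\}$, where $2^{\ell+1}$ divides $a$, and note that $t-1=a+2^\ell+t'$ with $0\le t'<2^\ell$.

Algorithm~\ref{alg:main} records a point $x^k$ at every iteration. For each block $I\in\cP_k$ it stores the mean
\[
\bar x_I\eqdef\frac1{|I|}\sum_{t\in I}x^t
\]
and a sparse copy $v_I$ of its residual. The batch sizes follow the fixed schedule
\begin{equation}\label{eq:batch}
B_k\eqdef\left\lceil\frac{\tau\,2^\ell}{\min\{\ell+1,\ \log_2(j+1)\}^2}\right\rceil,\qquad\text{where }k=j2^\ell\text{ with $j$ odd}.
\end{equation}

\begin{algorithm}[ht]
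\caption{Sketch-and-project with dyadic momentum}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} starting point $w^0$, distribution $\cD$ on $\R^{m\times\tau}$, number of pivots $s\ge0$ (default $0$)
\State $z^0=w^0$ and $\cA_0=\{w^0\}$
\For{$k=1,2,\dots$}
\State Draw $\mS_k\sim\cD$, independently of the past
\State $\cM_k=\cA_{k-1}+\Range(\mS_k)+\Span\{v_I: I\in\cP_{k-1}\}$
\State Compute the pivoting sequence $u_0,\dots,u_s$ from $\cM_k$ \Comment{one projection if $s=0$}
\State Set $z^k=u_s$, and let $x^k$ be the first $u_n$ of smallest residual norm
\State For the new block $I\in\cP_k$, draw a sparse copy $v_I$ of $r(\bar x_I)$ with batch size $B_k$
\State $\cA_k=\aff\left(\{z^k\}\cup\{\bar x_I:I\in\cP_k\}\right)$ \Comment{affine hull}
\State $w^k=\argmin_{w\in\cA_k}\norm{r(w)}$ \Comment{current iterate}
\EndFor
\end{algorithmic}
\end{algorithm}

In the default case $s=0$, equation~\eqref{eq:step} gives
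\[
x^k=z^k=w^{k-1}-\mH_{\mU_k}(\mA w^{k-1}-b),\qquad
\mU_k=\left[\,\mS_k,\ (z^{k-1}-\bar x_I)_{I\in\cP_{k-1}},\ (v_I)_{I\in\cP_{k-1}}\right].
\]
This is a sketch-and-project step from $w^{k-1}$ with $O(\log k)$ momentum columns added to the sketch. As in the iterate averaging form of momentum in~\cite{GIG21}, the iterate $w^k$ is a combination of the auxiliary points $z^t$, and the guarantee concerns $w^k$.

\subsection{Convergence theorem}

Write $\cE_k\eqdef\cE(z^k)$, so that $\cE_0=\norm{w^0-w^*}_\mA^2$. Since $z^{k-1}\in\cM_k$, and pivoting only enlarges the search space, iteration $k$ satisfies
\begin{equation}\label{eq:mono}
\cE_k\le\cE(x^k)\le\cE(u_0)\le\cE_{k-1}.
\end{equation}
In particular all the residuals below are bounded. We first control the sum of their squared norms.

\begin{lemma}\label{lem:base}
For every $N\ge1$,
\begin{equation}\label{eq:base1}
\sum_{t=1}^N\E{\norm{r(x^t)}^2}\le\frac{\cE_0}{h}.
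\end{equation}
If $s\ge1$, then for every $0<p\le1$ we also have
\begin{equation}\label{eq:base2}
\sum_{t=1}^N\E{\norm{r(x^t)}^2}\le N^{1/s}\left(\frac{\ee}{s}\right)^{1/p}\norm{\mA}_p\,\cE_0 .
\end{equation}
\end{lemma}
\begin{proof}
The space $\cM_{t+1}$ contains $z^t+\Range(\mS_{t+1})$, and $\mS_{t+1}$ is independent of $z^t$. By~\eqref{eq:step},
\begin{equation}\label{eq:descent}
\E{\cE_t-\cE_{t+1}}\ge\E{\norm{r(z^t)}^2_{\E{\mH_\mS}}}\ge h\,\E{\norm{r(z^t)}^2}\ge h\,\E{\norm{r(x^t)}^2}.
\end{equation}
Summing over $t$ gives~\eqref{eq:base1}.

For~\eqref{eq:base2}, apply Lemma~\ref{lem:pivot} at iteration $t$, conditionally on $\cM_t$, and call the resulting variable $Z_t$. By~\eqref{eq:mono},
\[
\sum_{t=1}^N\norm{r(x^t)}^2\le\frac1s\sum_{t=1}^NZ_t^{1/s}(\cE_{t-1}-\cE_t)\le\frac{\cE_0}{s}\Big(\sum_{t=1}^NZ_t\Big)^{1/s}.
\]
By Jensen's inequality and $s!\le s^s$, the right-hand side has expectation at most $(N\sigma_s(\mA))^{1/s}\cE_0$. Lemma~\ref{lem:sym} completes the proof.
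\end{proof}

Now fix $N=2^L$. For any block $I$ write $r_I\eqdef r(\bar x_I)$, which is the mean of the residuals $r(x^t)$ over $t\in I$. Define
\[
R_\ell\eqdef\sum_{j=1}^{N/2^\ell}\E{\norm{r_{I_{\ell,j}}}^2},\qquad \ell=0,\dots,L .
\]
Convexity gives $R_{\ell+1}\le R_\ell/2$, which leads to a rate of $1/N$. The next lemma improves the factor $1/2$ to nearly $1/4$ once the batch size is large compared with the effective dimension at the current accuracy.

\begin{lemma}[Doubling the block length]\label{lem:double}
Let $0\le\ell<L$ and $\beta,\epsilon>0$. Suppose that $B_{j2^\ell}\ge\beta$ for all odd $j<N/2^\ell$, and that $R_\ell\le\epsilon\,\cE_0$. Then
\[
R_{\ell+1}\le\frac\epsilon4\left(1+\sqrt{\frac{8\,\deff(\epsilon)}{\beta}}\right)\cE_0 .
\]
\end{lemma}
\begin{proof}
Let $I=\{a+1,\dots,a'\}\subseteq\{1,\dots,N\}$ be a block of level $\ell+1$, with left half $J$ and right half $K$. Put $D_I=\cE_a-\cE_{a'}$. Below, $\sum_I$ runs over all such blocks, so $\sum_ID_I\le\cE_0$.

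Let $t\in K$. By (P2), the space $\cM_t$ contains $\bar x_J$ and has $v_J$ as a direction. Also $x^t=\Pi(\cM)$ for some affine subspace $\cM\supseteq\cM_t$. Lemma~\ref{lem:proj} therefore gives
\[
\ip{r(x^t),v_J}=0,\qquad \norm{x^t-\bar x_J}_\mA^2=\cE(\bar x_J)-\cE(x^t)\le D_I .
\]
The last inequality holds because~\eqref{eq:mono} gives $\cE(x^t)\ge\cE_{a'}$ and, with convexity, $\cE(\bar x_J)\le\cE_a$. Averaging over $t\in K$ yields
\begin{equation}\label{eq:two}
\ip{r_K,v_J}=0,\qquad\norm{\bar x_K-\bar x_J}_\mA^2\le D_I .
\end{equation}

Let $\xi_J=r_J-v_J$. Lemma~\ref{lem:sparse} gives $\ip{\xi_J,r_J}=0$, and so by~\eqref{eq:two},
\[
\ip{r_J,r_K}=\ip{\xi_J,r_K}=\ip{\xi_J,r_K-r_J}.
\]
Take $\mM=\mA(\mA+\epsilon\mI)^{-1}$, whose inverse is $\mI+\epsilon\mA^{-1}$. Since $r_K-r_J=\mA(\bar x_K-\bar x_J)$, the Cauchy--Schwarz inequality and~\eqref{eq:two} give
\begin{equation}\label{eq:cross}
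\ip{r_J,r_K}\le\norm{\xi_J}_\mM\norm{r_K-r_J}_{\mM^{-1}}\le\norm{\xi_J}_\mM\left(\norm{r_K-r_J}^2+\epsilon D_I\right)^{1/2}.
\end{equation}
This holds for every realization, so the dependence of $r_K$ on $v_J$ causes no difficulty.

The copy $v_J$ is drawn after $r_J$ is determined, with batch size at least $\beta$. Lemma~\ref{lem:sparse}, applied conditionally, gives
\[
\sum_I\E{\norm{\xi_J}_\mM^2}\le\frac{\deff(\epsilon)}{\beta}\sum_I\E{\norm{r_J}^2}\le\frac{\deff(\epsilon)}{\beta}R_\ell .
\]
Let $c=\sum_I\E{\ip{r_J,r_K}}$, so that $\sum_I\E{\norm{r_K-r_J}^2}=R_\ell-2c$. Sum~\eqref{eq:cross} over $I$, take expectations, and apply Cauchy--Schwarz jointly to the sum and the expectation:
\[
c\le\left(\frac{\deff(\epsilon)}{\beta}R_\ell\right)^{1/2}\left(R_\ell-2c+\epsilon\,\cE_0\right)^{1/2}.
\]
If $c>0$, dropping $-2c$ and using $R_\ell\le\epsilon\,\cE_0$ shows that $c\le\epsilon\,\cE_0\sqrt{2\deff(\epsilon)/\beta}$. The same bound is trivial if $c\le0$. Finally, $r_I=(r_J+r_K)/2$ gives $R_{\ell+1}=(R_\ell+2c)/4$, and the claim follows.
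\end{proof}

To state the theorem, define
\begin{equation}\label{eq:Cp}
C_p\eqdef\left(\frac{2}{1-2^{-|p-1/2|}}\right)^{4/p}\quad\text{for }p\ne\tfrac12,\qquad C_{1/2}\eqdef(2\log_2k)^8 .
\end{equation}
These constants are large, and we have not optimized them.

\begin{theorem}\label{thm:main}
Let $\mA$ be positive definite, and let $\cD$ be any distribution with $h>0$. For every $s\ge0$, $k\ge1$ and $0<p\le1$, the iterates of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eq:main}
\E{\norm{\mA w^k-b}^2}\le\min\left\{\frac{\epsilon_0}{k},\ \ \frac{11\,\epsilon_0}{k^2}+\frac{C_p\norm{\mA}_p}{\tau^{1/p}\,k^{\min\{2,1/p\}}}\right\}\norm{w^0-w^*}_\mA^2
\end{equation}
with $\epsilon_0=1/h$. If $s\ge1$, then~\eqref{eq:main} also holds with $\epsilon_0=k^{1/s}(\ee/s)^{1/p}\norm{\mA}_p$.
\end{theorem}
\begin{proof}
For either value of $\epsilon_0$, Lemma~\ref{lem:base} gives $\sum_{t=1}^k\E{\norm{r(x^t)}^2}\le\epsilon_0\cE_0$. The mean of $x^1,\dots,x^k$ is a convex combination of the points $\bar x_I$, $I\in\cP_k$, so it lies in $\cA_k$. The definition of $w^k$ and Jensen's inequality give the first bound.

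For the second bound, let $L=\lfloor\log_2k\rfloor$ and $N=2^L>k/2$. The block $\{1,\dots,N\}$ belongs to $\cP_k$, and therefore
\begin{equation}\label{eq:ends}
\E{\norm{r(w^k)}^2}\le R_L,\qquad R_0\le\epsilon_0\cE_0 .
\end{equation}
If $\ell<L$ and $j<N/2^\ell$ is odd, then $\log_2(j+1)\le L-\ell$. By~\eqref{eq:batch},
\[
B_{j2^\ell}\ge\beta_\ell\eqdef\frac{\tau2^\ell}{\min\{\ell+1,L-\ell\}^2}.
\]
Write $T=\Tr(\mA^p)$ and define
\[
\epsilon_{\ell+1}=\frac{\epsilon_\ell}{4}\left(1+\epsilon_\ell^{-p/2}\sqrt{8T/\beta_\ell}\right),\qquad 0\le\ell<L.
\]
Lemma~\ref{lem:double} and~\eqref{eq:deff} show by induction that $R_\ell\le\epsilon_\ell\cE_0$ for all $\ell\le L$.

It remains to solve this recursion. Raising it to the power $p/2$ and using $(1+x)^{p/2}\le1+px/2$, we get
\[
\epsilon_{\ell+1}^{p/2}\le2^{-p}\left(\epsilon_\ell^{p/2}+\frac p2\sqrt{8T/\beta_\ell}\right).
\]
Unrolling gives
\begin{equation}\label{eq:unroll}
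\epsilon_L^{p/2}\le\left(\frac{\epsilon_0}{N^2}\right)^{p/2}+\frac p2\sqrt{\frac{8T}{\tau}}\ \sum_{\ell=0}^{L-1}\min\{\ell+1,L-\ell\}\,2^{-p(L-\ell)-\ell/2}.
\end{equation}
Let $\theta=2^{-|p-1/2|}$ and $\Lambda=\sum_{n=1}^Ln\theta^{n-1}$. The factor $2^{-p(L-\ell)-\ell/2}$ equals $N^{-1/2}\theta^{L-\ell}$ if $p\ge1/2$, and $N^{-p}\theta^\ell$ if $p\le1/2$. Bound the minimum by $L-\ell$ in the first case and by $\ell+1$ in the second. In both cases the sum in~\eqref{eq:unroll} is at most $\Lambda N^{-\min\{p,1/2\}}$.

Put $q=2/p\ge2$. For $\alpha,\gamma\ge0$, convexity of $x\mapsto x^q$ gives
\[
\left(\alpha+\frac\gamma q\right)^q\le\left(1-\frac1q\right)^{1-q}\alpha^q+\frac{\gamma^q}{q}\le\ee\,\alpha^q+\frac{\gamma^q}{2}.
\]
Apply this with $\alpha=(\epsilon_0/N^2)^{p/2}$ and $\gamma=\sqrt{8T/\tau}\,\Lambda N^{-\min\{p,1/2\}}$. Using $N>k/2$ and $2\le2^{1/p}$, we obtain
\[
\epsilon_L\le\frac{\ee\,\epsilon_0}{N^2}+\frac{(8\Lambda^2)^{1/p}\norm{\mA}_p}{2\,\tau^{1/p}N^{\min\{2,1/p\}}}
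\le\frac{11\,\epsilon_0}{k^2}+\frac{(4\Lambda)^{2/p}\norm{\mA}_p}{\tau^{1/p}\,k^{\min\{2,1/p\}}}.
\]
Finally, $\Lambda\le(1-\theta)^{-2}$ if $p\ne1/2$, and $\Lambda\le L^2$ if $p=1/2$. Thus $(4\Lambda)^{2/p}\le C_p$, and~\eqref{eq:ends} finishes the proof.
\end{proof}

With $\epsilon_0=1/h$, the first bound in~\eqref{eq:main} is smaller, for every $k\geq 1$, than both~\eqref{eq:old} and the bound from~\cite{DD26b}. The second bound improves the exponent. The algorithm depends on neither $p$ nor the final value of $k$, so the best $p$ can be chosen separately for each $k$.

The linear rate of the method without momentum~\cite{GR15} is also retained. Let $\rho=\lambda_{\min}(\mA^{1/2}\E{\mH_\mS}\mA^{1/2})$. The first inequality in~\eqref{eq:descent}, which also holds for $t=0$, gives $\E{\cE_{t+1}}\le(1-\rho)\E{\cE_t}$. Since $z^k\in\cA_k$, it follows that
\[
\E{\norm{\mA w^k-b}^2}\le\E{\norm{r(z^k)}^2}\le\lambda_{\max}(\mA)(1-\rho)^k\cE_0 .
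\]

\subsection{Implementation}

We start from $w^0=0$, so that the initial residual is $-b$. A \emph{subsampling sketch} is one whose columns are coordinate vectors. With such a sketch, an iteration of the method in~\cite{GIG21} reads $\tau$ columns of $\mA$ and takes $O(m\tau+\tau^3)$ operations.

\begin{proposition}\label{prop:cost}
Run $k$ iterations of Algorithm~\ref{alg:main} with a subsampling sketch, and put $\bar\tau=\tau+s+\log_2(2k)$. The run reads at most $(8\tau+s)k$ columns of $\mA$. It can be implemented with $O(m\bar\tau+\bar\tau^2)$ memory and an average of $O((s+1)m\bar\tau+\bar\tau^3)$ operations per iteration.
\end{proposition}
\begin{proof}
The sketches and the pivots read at most $(\tau+s)k$ columns. The sparse copies read at most $7\tau k$ columns by Lemma~\ref{lem:batch}. These can be processed one at a time, at $O(m)$ operations each.

At iteration $t$, store $z^t$ and the means $\bar x_I$ with their residuals, and the copies $v_I$ with the products $\mA v_I$, for $I\in\cP_t$. Store also all inner products between these $O(\log(2k))$ vectors. By (P1), each iteration creates $O(1)$ new stored vectors. Apart from $v_I$ and $\mA v_I$, they are linear combinations of $O(\bar\tau)$ vectors already available. Updating the vectors and their inner products therefore costs $O(m\bar\tau)$.

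The linear systems defining $u_0$ and $w^t$ have size $O(\bar\tau)$. Their coefficients come from the stored inner products, from entries of the stored vectors, and from $\mS_t^\top\mA\mS_t$. Solving them costs $O(\bar\tau^3)$. After dependent directions are discarded, each pivot extends a Cholesky factor by one row and recomputes one residual, which costs $O(\bar\tau^2+m\bar\tau)$.
\end{proof}

For $s=0$ and $\tau\ge\log_2k$, the average cost of an iteration thus has the same order as in~\cite{GIG21}. For other sketches, one also forms $\mA\mS_t$ and $\mS_t^\top\mA\mS_t$ as usual, and applies $\mS_t^\top$ to the stored vectors.

\section{Specialized convergence theory for column sketches}\label{sec:special}

\subsection{Single columns and blocks of columns}

Randomized CD~\cite{LL10} uses $\tau=1$ and draws $\mS=e_i$ with probability $\mA_{ii}/\Tr(\mA)$. For this sketch, \cite{GIG21} and~\cite{DD26b} give a rate of order $\Tr(\mA)/k$. This is the case $p=1$ of the following family of bounds.

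\begin{corollary}[Coordinate descent]\label{cor:cd}
With the CD sketch, $s=0$ and $w^0=0$, Algorithm~\ref{alg:main} reads at most $8k$ columns in $k$ iterations. For every $0<p\le1$,
\[
\E{\norm{\mA w^k-b}^2}\le\frac{(11+C_p)\norm{\mA}_p}{k^{\min\{2,1/p\}}}\norm{w^0-w^*}_\mA^2 .
\]
\end{corollary}
\begin{proof}
Here $\E{\mH_\mS}=\mI/\Tr(\mA)$, so $1/h=\Tr(\mA)\le\norm{\mA}_p$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}.
\end{proof}

Since $(\mA^{1/2})_{ii}\le\sqrt{\mA_{ii}}$, the quantity $\norm{\mA}_{1/2}$ never exceeds the constant $(\sum_i\sqrt{\mA_{ii}})^2$ of accelerated CD. It can be smaller by a factor of order $m$. For example, suppose that $\mA$ has unit diagonal and that its $i$-th largest eigenvalue is $O(m\,i^{-a})$ with $a>2$. Any fixed $p\in(1/a,1/2)$ gives $\norm{\mA}_p=O(m)$. An expected squared residual of $\epsilon\,\cE_0$ is then reached in $O(\sqrt{m/\epsilon})$ iterations. The bounds in~\cite{GIG21,DD26b} require order $m/\epsilon$ iterations, and the accelerated bound in~\cite{VF22} requires order $m/\sqrt\epsilon$.

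For blocks, the term $1/h$ cannot fall below $\lambda_{\max}(\mA)$, however large $\tau$ is, because $\mH_\mS\preceq\mA^{-1}$. Pivoting removes this limitation.

\begin{corollary}[Blocks with pivoting]\label{cor:block}
Let $s=\tau$ and $k\le2^\tau$. For every $0<p\le1$,
\[
\E{\norm{\mA w^k-b}^2}\le\frac{(22\,\ee^{1/p}+C_p)\norm{\mA}_p}{\tau^{1/p}\,k^{\min\{2,1/p\}}}\norm{w^0-w^*}_\mA^2 .
\]
\end{corollary}
\begin{proof}
Use the second value of $\epsilon_0$ in Theorem~\ref{thm:main}, together with $k^{1/\tau}\le2$.
\end{proof}

With a subsampling sketch, this variant reads $O(Q)$ columns, where $Q=\tau k$, and uses $O(m\tau)$ memory. Its arithmetic cost rises to $O(m\tau^2)$ per iteration. For $p<1/2$ the rate is of order
\[
\frac{\norm{\mA}_p}{Q^2\,\tau^{1/p-2}} .
\]
Storing $\tau\approx Q^\alpha$ vectors, with $0<\alpha\le1$, therefore gives the exponent $2+\alpha(1/p-2)$ in the number of columns read. This exponent ranges from $2$ up to $1/p$.

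\subsection{Comparing with arbitrary column methods}

No method can have an exponent larger than $1/p$.

\begin{proposition}\label{prop:lower}
Let $Q\ge1$ and $m=4Q$. Consider any randomized algorithm that is given $b$ and the diagonal of $\mA$, reads at most $Q$ adaptively chosen columns, and returns a vector $\hat w\in\R^m$. There is a positive definite system such that, for all $0<p\le1$,
\[
\E{\norm{\mA\hat w-b}^2}\ge\frac{\norm{\mA}_p}{20\,(4Q)^{1/p}}\norm{w^*}_\mA^2 .
\]
\end{proposition}
\begin{proof}
Let $b$ be the all-ones vector. Let $\mA$ be block diagonal with the $2Q$ blocks
\[
\begin{bmatrix}1&\omega_i/2\\ \omega_i/2&1\end{bmatrix},
\]
where the $\omega_i$ are independent uniform signs. Condition on the internal randomness of the algorithm and on the columns that it has read. This fixes $\hat w$. At least $Q$ blocks have not been read, and their signs are still uniform. If $(x_1,x_2)$ is the part of $\hat w$ in such a block, the expected squared residual on that block is
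\[
\sum_{n=1}^2\left((x_n-1)^2+\frac{x_n^2}{4}\right)\ge\frac25 .
\]
Hence $\E{\norm{\mA\hat w-b}^2}\ge2Q/5$ for some fixed choice of the signs. Half of the eigenvalues of $\mA$ equal $1/2$ and half equal $3/2$. This gives $\norm{w^*}_\mA^2=b^\top\mA^{-1}b\le8Q$ and, by concavity, $\Tr(\mA^p)\le4Q$. The claim follows from these three bounds.
\end{proof}

Thus Corollary~\ref{cor:cd} is optimal, among bounds that depend only on $\norm{\mA}_p$ and the number of columns read, up to a factor depending on $p$ when $1/2<p\le1$. At $p=1/2$ it is optimal up to a polylogarithmic factor. We do not know whether that factor can be removed. We also do not know whether the trade-off in Corollary~\ref{cor:block} is the best possible for $p<1/2$ under its memory constraint.

\subsection{Comparing with CD without adaptive sampling or without momentum}

Corollary~\ref{cor:cd} gives the rate $\norm{\mA}_{1/2}/k^2$, up to logarithms. We finish by showing that CD needs both ingredients of our method to reach it.

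\begin{proposition}\label{prop:sep}
Let $k\ge1$ and $w^0=0$. For each of the following two classes of methods, there is a positive definite system with unit diagonal on which every method of the class satisfies
\[
\E{\norm{\mA w^k-b}^2}\ge\frac{\norm{\mA}_{1/2}}{12(k+1)}\norm{w^0-w^*}_\mA^2 .
\]
\begin{itemize}
\item[(a)] Methods for which $w^k\in\Span\{e_{i_1},\dots,e_{i_k}\}$, where each $i_t$ is uniformly distributed.
\item[(b)] CD with exact coordinate minimization and no momentum, under any rule for selecting the coordinates.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $m=2k$ and $b=e_1$. Let $\mA$ be block diagonal, with the scalar block $1$ followed by the block $(1-\delta)\mathbf 1\mathbf 1^\top+\delta\mI$ of size $m-1$, where $0<\delta<1$. Then $w^*=e_1$ and $\cE_0=1$. As $\delta\to0$, we have $\norm{\mA}_{1/2}\to(1+\sqrt{m-1})^2\le2m$, so we may fix $\delta$ with $\norm{\mA}_{1/2}\le3m=6k$. With probability at least $1-k/m=1/2$, coordinate $1$ is never drawn. In that case $r(w^k)_1=-1$. Hence $\E{\norm{r(w^k)}^2}\ge1/2\ge\norm{\mA}_{1/2}/(12k)$.

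(b) Let $m=2$ and $b=e_1$, and let the off-diagonal entry of $\mA$ be $c=\sqrt{k/(k+1)}$. Then $\cE_0=1/(1-c^2)=k+1$ and $\norm{\mA}_{1/2}\le4$. A step on coordinate $i$ replaces the residual $r$ by $r-r_i\mA e_i$. The residual thus always has exactly one nonzero entry, and each step either leaves it unchanged or multiplies its norm by $c$. Hence $\norm{r(w^k)}^2\ge c^{2k}\ge1/\ee$, while the claimed lower bound is at most $1/3$.
\end{proof}

On a matrix with unit diagonal, sampling in proportion to any power of $\mA_{ii}$ is uniform. Class (a) therefore contains CD with the momentum of~\cite{GIG21} under every parameter schedule. It also contains accelerated CD~\cite{LS13,AQRY16}, and every averaging or subspace search scheme built on the same coordinates.

\begin{thebibliography}{99}\small
\bibitem{AQRY16} Z. Allen-Zhu, Z. Qu, P. Richt\'arik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016. arXiv:1512.09103.
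\bibitem{ASSK25} A. Attia, M. Schliserman, U. Sherman and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. 2025.
\bibitem{CETW22} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.
\bibitem{CHW12} K. L. Clarkson, E. Hazan and D. P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM} 59, 2012.
\bibitem{DD26a} M. Derezi\'nski and X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.
\bibitem{DD26b} M. Derezi\'nski and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem{DNRY25} M. Derezi\'nski, D. Needell, E. Rebrova and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
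\bibitem{DS25} M. Derezi\'nski and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{DV06} A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. APPROX-RANDOM, 2006.
\bibitem{FEGPP25} D. Ferbach, K. Everett, G. Gidel, E. Paquette and C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.
\bibitem{GIG21} N. Gazagnadou, M. Ibrahim and R. M. Gower. RidgeSketch: a fast sketching based solver for large scale ridge regression. arXiv:2105.05565, 2021.
\bibitem{GHRS18} R. M. Gower, F. Hanzely, P. Richt\'arik and S. U. Stich. Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. NeurIPS, 2018.
\bibitem{GMMN19} R. M. Gower, D. Molitor, J. Moorman and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.
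\bibitem{GR15} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.} 36, 2015.
\bibitem{HS52} M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{LS13} Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013. arXiv:1305.1922.
\bibitem{LL10} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{MM17} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. NeurIPS, 2017.
\bibitem{NZ05} G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
\bibitem{Rie22} J. Rieger. Generalized Gearhart--Koshy acceleration for the Kaczmarz method. arXiv:2201.10118, 2022.
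\bibitem{SHX25} Y. Sun, D. Han and J. Xie. Connecting randomized iterative methods with Krylov subspaces. arXiv:2505.20602, 2025.
\bibitem{VF22} A. Varre and N. Flammarion. Accelerated SGD for non-strongly-convex least squares. COLT, 2022. arXiv:2203.01744.
\bibitem{WSH23} T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. \emph{Constr. Approx.} 57, 2023.
\bibitem{Yar25} D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
\bibitem{YYFL23} P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
\bibitem{ZHSX23} Y. Zeng, D. Han, Y. Su and J. Xie. On adaptive stochastic heavy ball momentum for solving linear systems. arXiv:2305.05482, 2023.
\bibitem{ZW94} L. Zhou and H. F. Walker. Residual smoothing techniques for iterative methods. \emph{SIAM J. Sci. Comput.} 15, 1994.
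\end{thebibliography}

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:sym}
For $s\ge1$ and $0<p\le1$, we have $\sigma_s(\mA)^{1/s}\le(\ee/s)^{1/p}\norm{\mA}_p$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\mA$. Subadditivity of $x\mapsto x^p$, the multinomial theorem and $s!\ge(s/\ee)^s$ give
\[
\sigma_s(\mA)^p\le\sum_{|C|=s}\ \prod_{i\in C}\lambda_i^p\le\frac{\Tr(\mA^p)^s}{s!}\le\left(\frac{\ee\,\Tr(\mA^p)}{s}\right)^s .
\]
Raise both sides to the power $1/(ps)$.
\end{proof}

\begin{lemma}\label{lem:batch}
The batch sizes~\eqref{eq:batch} satisfy $\sum_{t=1}^kB_t\le7\tau k$.
\end{lemma}
\begin{proof}
For $t=j2^\ell$ with $j$ odd,
\[
B_t\le1+\frac{\tau2^\ell}{(\ell+1)^2}+\frac{\tau2^\ell}{\log_2^2(j+1)} .
\]
The first terms sum to $k$. Each level $\ell$ occurs for at most $k/2^\ell$ values of $t$, so the second terms sum to at most $\tau k\pi^2/6$.

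For fixed $j$, the powers $2^\ell\le k/j$ sum to at most $2k/j$. The third terms therefore sum to at most $2\tau k\sum_{j\text{ odd}}1/(j\log_2^2(j+1))$. In this series, $j=1$ contributes $1$. For each $n\ge1$ there are $2^{n-1}$ odd integers between $2^n$ and $2^{n+1}$, and each contributes at most $2^{-n}n^{-2}$. The series is thus at most $1+\pi^2/12$. In total, $\sum_{t\le k}B_t\le(3+\pi^2/3)\tau k\le7\tau k$.
\end{proof}

\end{document}
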